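# Ordering Makes Consistency Almost Free in Every Downward-Closed Secretary Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A secretary algorithm with predictions is perfectly consistent if it hires an optimal set whenever the predictions are exact. In random order this requirement can be ruinous: under a knapsack constraint it rules out every bounded competitive ratio. We show that the power to schedule the predicted winners removes almost all of its cost, under every downward-closed constraint. Any $c$-competitive algorithm can be turned into one that is perfectly consistent, smooth, and $(c+O(\log(2c)/c))$-competitive under arbitrary predictions. The schedule is fixed in advance, and all other candidates arrive at random. The proof rests on a second result: if only $m$ predictions are bad, the ratio can be made $O(\log m)$, for any number of candidates and without knowing $m$. This bound is tight. When the order can be chosen adaptively, perfect consistency adds at most $2$ to the competitive ratio, and only $2^{-\Omega(c)}$ for large $c$.

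## 1 INTRODUCTION

In a secretary problem, candidates reveal their values one at a time, and each must be hired or rejected on arrival. The hired set must satisfy a constraint, such as a quota, a budget or a list of conflicts. An algorithm is *$c$-competitive* if its expected value is at least $\mathrm{OPT}/c$.

Suppose that each value $v_i$ comes with a prediction $\hat v_i$, and let $\epsilon$ be the largest relative error. Three properties are usually sought:

- **Consistency:** an optimal set is hired when $\epsilon=0$.
- **Robustness:** the algorithm is $R$-competitive for all predictions.
- **Smoothness:** the value is at least $(1-O(\epsilon))\,\mathrm{OPT}$.

Useless predictions are allowed, so $R$ cannot beat the best ratio $c$ available without predictions. The basic question is how much larger it has to be.

Yiming (2026) and Karisani et al. (2026) proposed narrowing this gap by scheduling the top-predicted candidate, and obtained better constants for a single hire. We apply their idea to an arbitrary downward-closed constraint by scheduling the members of the predicted optimal set. We prove the following.

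1. **No multiplicative loss (Theorem 1).** Every $c$-competitive algorithm yields one with expected value at least
$$\max\Big\{\frac1{c+O(\log(2c)/c)},\ 1-2\epsilon\Big\}\cdot\mathrm{OPT}.$$
2. **The optimal dependence on the number of errors (Theorem 2).** With $m$ bad predictions, a consistent and smooth algorithm achieves ratio $O(\log(2m))$, which is tight. For each individual constraint, the algorithm can be made optimal up to a universal constant for all $m$ at once.
3. **Adaptive ordering (Theorem 3).** If the order may depend on the observed values, the ratio becomes $c+2^{-\Omega(c)}$. For every $c$, perfect consistency is compatible with ratio $c+2$. The additive term cannot be dropped in general.
4. **Scheduling is necessary (Proposition 1).** For a knapsack constraint with $k$ predicted winners, bounded robustness requires scheduling $k-O(1)$ candidates.

The constants in the first two results are large, and we place no limit on computation. For a single hire, our bounds do not improve the specialized guarantee $0.306$ of Chen and Tang (2026). We do not settle whether ordering reaches $1/e$ in that case.

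## 2 RELATED WORKS

### 2.1 Secretary problem with constraints

Dynkin's rule hires the best candidate with probability at least $1/e$ (Dynkin, 1963). The ratio $e$ is attainable on every matroid (Abdi et al., 2026), and knapsack constraints admit a constant ratio (Babaioff et al., 2007). For arbitrary downward-closed constraints on $n$ candidates, Rubinstein (2016) obtained $O(\log^2 n)$, and Rubinstein and Singla (2026) obtained $O(\log n)$. Zhang (2026, Theorem 4.1) proved that for every sufficiently large $n$, some such constraint forces ratio $\Omega(\log n)$.

### 2.2 Secretary problem with predictions

Fujii and Yoshida (2024) introduced the prediction model used here, and the idea of trusting predictions until a large error appears. For a single hire in random order, Chen and Tang (2026) determined the optimal robustness under perfect consistency.

The closest general result is due to Beyhaghi, He and Musco (2026). In random order they obtain ratio $2(c+1)$, with $c=e$, for matroids, fractional knapsack and vertex-arrival matching. They also guarantee $\frac{1-\epsilon}{1+\epsilon}\mathrm{OPT}$ for all $\epsilon$, which we guarantee only up to a chosen error threshold. Their analysis uses the structure of each problem, and they prove that integral knapsack admits no consistent and robust algorithm. Our theorems include integral knapsack. We borrow their treatment of the first bad candidate in Section 7.

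### 2.3 Secretary problem with ordering

Yiming (2026) draws the arrival time of the top-predicted candidate from a designed distribution and guarantees $0.229\,\mathrm{OPT}$. Karisani et al. (2026) use a fixed time, guarantee $0.262\,\mathrm{OPT}$, and suggest studying schedules for several hires. The adaptive model of Section 7 is the free order model of Jaillet, Soto and Zenklusen (2013).

## 3 PRELIMINARIES AND PROBLEM FORMULATION

**Candidates and Values.** A finite set $\mathcal N$ of candidates and a downward-closed family $\mathcal F$ of feasible sets are known. We assume that all singletons are feasible, since other candidates can be deleted. The values $v_i\ge0$ are fixed in advance and unknown. Write $v(S)=\sum_{i\in S}v_i$. Let $O$ be an optimal feasible set and $\mathrm{OPT}=v(O)$. Logarithms are to base 2.

**Predictions and Error Model.** The predictions $\hat v_i\ge0$ are known at the start. The error $\epsilon$ is the least number with $|\hat v_i-v_i|\le\epsilon v_i$ for all $i$, and is infinite if there is none. Fix a feasible set $P$ that maximizes $\hat v(P)$ and contains no candidate predicted to be zero. Its members are the *predicted winners*, and all other candidates are *outsiders*.

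**Discrepancy Threshold.** The algorithm chooses $\theta\in[0,1)$. Put $\Lambda=\frac{1+\theta}{1-\theta}$. Candidate $i$ is *good* if $|\hat v_i-v_i|\le\theta v_i$, and *bad* otherwise. Let $M$ be the set of bad outsiders.

**Arrival Process with Ordering.** Before seeing any value, the algorithm assigns arrival times in $[0,1]$ to the members of $P$, possibly at random. Ties are broken arbitrarily. Outsiders arrive at independent uniform times.

**Objective.** An algorithm is *$\theta$-faithful* if it hires exactly $P$ whenever all candidates are good. If $\epsilon\le\theta$, such an algorithm obtains with probability one
$$v(P)\ge\frac{\hat v(P)}{1+\epsilon}\ge\frac{\hat v(O)}{1+\epsilon}\ge\frac{1-\epsilon}{1+\epsilon}\,\mathrm{OPT}.$$
Every faithful algorithm is therefore perfectly consistent. With $\theta=1/2$, an $R$-competitive faithful algorithm obtains $\max\{1/R,\,1-2\epsilon\}\,\mathrm{OPT}$ for all $\epsilon$. Our goal is to minimize $R$.

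**Running an Algorithm on a Subset.** Let $\mathcal A$ be a random-order algorithm. Let $L$ be a known set of candidates still to arrive in uniformly random order. Let $L'\subseteq L$ be a subset whose members can be recognized on arrival.

To *run $\mathcal A$ on $L'$*, insert the candidates of $\mathcal N\setminus L$ at random positions and report value zero for everyone outside $L'$. Hire the members of $L'$ that $\mathcal A$ accepts. The guarantee of $\mathcal A$ then holds against the best feasible subset of $L'$.

**Sparse Instances.** A value vector is *$s$-sparse* if it has at most $s$ nonzero entries. For each $s\ge1$, let $\mathcal A_s$ be a random-order algorithm without predictions that is $c_s$-competitive on $s$-sparse vectors, where $c_1\le c_2\le\cdots$. On other vectors we only require its output to be feasible.

**Lemma 1.** *For every $\mathcal F$, one can take $c_s=128\log(4s)$.*

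This is the bound of Rubinstein and Singla (2026) with the support size in place of $n$. Appendix A gives a self-contained proof of this form.

## 4 ALGORITHM MOTIVATION

A faithful algorithm must hire a predicted winner who arrives before any error has been seen. Under a general constraint, that one hire can block all the remaining value. It must also reject every outsider who arrives before an error has been seen.

- **Scheduling $P$ early** fails when an outsider is far better than predicted.
- **Scheduling $P$ late** fails when $P$ is far worse than predicted and all the outsiders are good.

Randomizing between these schedules appears to lose a constant factor. We avoid that loss by separating two regimes.

**Many Errors.** If at least $c^3$ outsiders are bad, a very short observation period almost certainly reveals one. We can then run the $c$-competitive algorithm on nearly the whole instance.

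**Few Errors.** Otherwise the instance admits ratio $O(\log c)$, which is far better than $c$. It is therefore enough to use the schedule designed for few errors with probability $O(\log c/c)$.

The second regime is the difficult one. Deleting a few overestimated candidates can change the optimal set completely, and the number of plausible replacements is not bounded in terms of $m$. Lemma 2 reduces these possibilities to $O(m)$ candidates and one random feasible set.

### 4.1 Why Place All the Predicted Winners?

The next statement extends the knapsack obstruction of Beyhaghi, He and Musco (2026) to partial schedules.

**Proposition 1.** *For every $k\ge1$ there are a knapsack constraint with an $(e+1)$-competitive algorithm and predictions with $|P|=k$ such that the following holds. A perfectly consistent algorithm that schedules at most $b\le k$ candidates of its choice has ratio at least $(k-b+1)/2$.*

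*Proof.* Take capacity $1$, with $k$ small candidates of size $1/k$ and prediction $1$, and $k(k+1)$ large candidates of size $1$ and prediction $1/2$. Hiring all small candidates with probability $1/(e+1)$, and otherwise using Dynkin's rule, is $(e+1)$-competitive.

Make every prediction exact, except that a uniformly random large candidate $g$ has a huge value. Until $g$ arrives, the algorithm behaves as on the exact instance, so it hires every small candidate. It can hire $g$ only if $g$ precedes all of them.

Candidate $g$ is scheduled with probability at most $1/(k+1)$. If it is not scheduled, it precedes the at least $k-b$ unscheduled small candidates with probability at most $1/(k-b+1)$. So $g$ is hired with probability at most $2/(k-b+1)$. Let its value tend to infinity. □

## 5 ALGORITHM

The first algorithm uses the following offline lemma, proved in Section 6.1. It plays a role similar to that of summaries in deletion-robust optimization (Mirzasoleiman, Karbasi and Krause, 2017).

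**Lemma 2.** *For every $L\subseteq\mathcal N$ and integer $s\ge1$, there are a set $K\subseteq L$ with $|K|\le2s$ and a distribution $\mathcal D$ on feasible subsets of $L$ such that*
$$\mathbb E_{Y\sim\mathcal D}\,\hat v(Y\setminus B)\ \ge\ \tfrac12\,\hat v(Z)$$
*for every $B$ with $|B|\le s$ and every feasible $Z\subseteq L\setminus K$. Both depend only on $L,s,\mathcal F$ and $\hat v$.*

**Algorithm 1: FEW-ERRORS**

Choose one of three modes uniformly at random. Let $z$ be the number of bad outsiders arriving by time $1/2$, and $L$ the set of outsiders arriving later. Both are known at time $1/2$.

- **Trust.** Schedule $P$ at time $1$. Hire exactly $P$.
- **Search.** Schedule $P$ at time $1$. Reject everyone until time $1/2$, then run $\mathcal A_{z+1}$ on $L\cap M$. If nobody has been hired, hire $P$.
- **Probe.** Draw $j\in P$ with probability $\hat v_j/\hat v(P)$. Schedule $j$ at time $0$ and the rest of $P$ at time $1$. If $j$ is good, or if $P$ is empty, hire exactly $P$. Otherwise:
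  1. Reject all of $P$ and everyone arriving by time $1/2$.
  2. Apply Lemma 2 to $L$ with $s=\max\{z,1\}$.
  3. With probability $1/2$, draw $Y\sim\mathcal D$ and hire $Y$.
  4. Otherwise split $K$ into two parts of size at most $s$, and run $\mathcal A_s$ on a uniformly random part.

**Algorithm 2: ORDERED-REDUCTION**

The inputs are a $c$-competitive random-order algorithm $\mathcal A$ and parameters $\kappa\in(0,1]$ and $\eta\in(0,1)$.

1. With probability $1-\kappa$, use the *spread schedule*: give the members of $P$ independent uniform times in $[\eta,1]$. Otherwise use the *block schedule*: the schedule of Algorithm 1, rescaled to $[\eta,1]$.
2. Reject everyone arriving before time $\eta$. Raise an *alarm* if one of them is bad. Let $\mathcal N'$ be the set of remaining candidates.
3. Continue according to the table.

| | Alarm | No alarm |
|---|---|---|
| Spread | Run $\mathcal A$ on $\mathcal N'$. | Hire exactly $P$. |
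| Block | With probability $\frac1{c+1}$ hire exactly $P$. Otherwise run $\mathcal A$ on $\mathcal N'\setminus P$. | Run Algorithm 1 on $\mathcal N'$. |

When all candidates are good, every branch of both algorithms hires exactly $P$. Both are therefore $\theta$-faithful.

## 6 ANALYSIS OF THE COMPETITIVE RATIO

**Theorem 1.** *Fix $\theta\in[0,1)$. Suppose that a downward-closed constraint has a $c$-competitive random-order algorithm. Then it has a $\theta$-faithful algorithm that schedules only $P$ and has ratio*
$$c+O\!\left(\frac{\log(2c)}{c}\right)$$
*for all predictions. The implied constant depends only on $\theta$.*

**Theorem 2.** *For every $m\ge1$, Algorithm 1 is $48\max\{\Lambda,c_m\}$-competitive on all instances with at most $m$ bad outsiders. For fixed $\theta$, this can be made $O(\log(2m))$.*

*Conversely, any algorithm in our model that is $R$-competitive on all instances with at most $m$ bad candidates yields an $R$-competitive algorithm for $m$-sparse vectors. For some constraints, this forces $R=\Omega(\log m)$.*

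Algorithm 1 does not know $m$, and errors on $P$ do not count toward its bound. We prove Theorem 2 first and then deduce Theorem 1.

### 6.1 Proof of Lemma 2

Let $L^+$ be the set of members of $L$ with positive prediction. If $|L^+|\le2s$, take $K=L^+$ and $Y=\emptyset$.

Otherwise let $\mathcal Q$ be the convex hull of the indicator vectors of the feasible subsets of $L$. For $\lambda>0$ define
$$g(\lambda)=\max_{x\in\mathcal Q}\ \sum_{i\in L}\min\{\hat v_ix_i,\lambda\}.$$
This function is continuous and bounded. For small $\lambda$, a uniform mixture of singletons shows that $g(\lambda)=|L^+|\lambda>2s\lambda$. Hence $g(\lambda)=2s\lambda$ for some $\lambda>0$.

Fix this $\lambda$ and a maximizer $x$. Let $\mathcal D$ be a distribution on feasible sets with marginals $x$, and put $K=\{i:\hat v_ix_i\ge\lambda\}$. Each member of $K$ contributes $\lambda$ to $g(\lambda)$, so $|K|\le2s$. If $|B|\le s$, then
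$$\mathbb E\,\hat v(Y\setminus B)\ge\sum_{i\in L\setminus B}\min\{\hat v_ix_i,\lambda\}\ge g(\lambda)-s\lambda=\tfrac12g(\lambda).$$

Now let $Z\subseteq L\setminus K$ be feasible, and put $x'=(1-t)x+t\mathbf 1_Z$. For small $t>0$, every $i\in Z$ still has $\hat v_ix'_i<\lambda$. The objective at $x'$ is then at least $(1-t)g(\lambda)+t\hat v(Z)$. Since $x$ is a maximizer, $\hat v(Z)\le g(\lambda)$. □

### 6.2 Few Errors

Assume $|M|\le m$ and put $\beta=\max\{\Lambda,c_m\}$. Split the optimum into predicted winners, bad outsiders and good outsiders:
$$O_P=O\cap P,\qquad O_B=O\cap M,\qquad O_G=O\setminus(P\cup M).$$
Let $f$ be the fraction of $\hat v(P)$ contributed by good candidates, with $f=1$ if $P$ is empty.

**Lemma 3** (Trust). *We have $v(P)\ge v(O_P)$ and $v(P)\ge f\,v(O_G)/\Lambda$.*

*Proof.* The first inequality holds because $O_P\subseteq P$. For the second,
$$v(P)\ge\frac{f\,\hat v(P)}{1+\theta}\ge\frac{f\,\hat v(O_G)}{1+\theta}\ge\frac{f\,v(O_G)}{\Lambda}.\qquad\square$$

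**Lemma 4** (Search). *Search mode has expected value at least $v(O_B)/(4\beta)$.*

*Proof.* Condition on $L$. Suppose that $1\le|L\cap M|\le z+1$. Then the simulated vector is $(z+1)$-sparse and $z+1\le m$. The expected value is thus at least $v(O_B\cap L)/c_m$.

Fix $i\in O_B$. It lies in $L$ with probability $1/2$. Given this, $|L\cap M|\le z+1$ holds when at least half of $M\setminus\{i\}$ arrives by time $1/2$. By symmetry, this has probability at least $1/2$. Summing over $i$ gives the bound. □

**Lemma 5** (Probe). *Probe mode has expected value at least $(1-f)\,v(O_G)/(16\beta)$.*

*Proof.* The probe is bad with probability $1-f$, independently of $L$. Condition on a bad probe and on $L$, and suppose that $|L\cap M|\le s$. Lemma 2 with $B=L\cap M$ gives
$$\mathbb E\,v(Y)\ge\frac{\mathbb E\,\hat v(Y\setminus M)}{1+\theta}\ge\frac{v((O_G\cap L)\setminus K)}{2\Lambda}.$$
Since $s\le m$, running $\mathcal A_s$ on a random part of $K$ gives at least $v(O_G\cap K)/(2c_m)$. The average of the two options is at least $v(O_G\cap L)/(4\beta)$.

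The event $|L\cap M|\le s$ has probability at least $1/2$. Each $i\in O_G$ lies in $L$ with probability $1/2$, independently of that event. Summing over $i$ finishes the proof. □

*Proof of Theorem 2.* Averaging the two bounds of Lemma 3 shows that Trust mode obtains at least $(v(O_P)+f\,v(O_G))/(2\beta)$. With Lemmas 4 and 5, the values of the three modes sum to at least $\mathrm{OPT}/(16\beta)$. Each mode has probability $1/3$, so the ratio is at most $48\beta$. Lemma 1 gives the logarithmic bound.

For the converse, set all predictions to zero. Then $P$ is empty, the order is uniformly random, and the bad candidates are exactly those of nonzero value. The algorithm is thus $R$-competitive on $m$-sparse vectors. Zhang's lower bound, applied with $m$ candidates, gives $R=\Omega(\log m)$. □

### 6.3 Arbitrary Errors

**Lemma 6.** *Let $m_0\ge1$ be an integer with $48\max\{\Lambda,c_{m_0}\}\le\kappa c$. On every instance, Algorithm 2 has expected value at least*
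$$\frac{1-\eta-e^{-\eta m_0}}{c+\kappa}\,\mathrm{OPT}.$$

*Proof.* Put $W=v(O\cap\mathcal N')$, so that $W\le\mathrm{OPT}$ and $\mathbb EW\ge(1-\eta)\mathrm{OPT}$. Condition on $\mathcal N'$. This determines whether there is an alarm, and is independent of the schedule. The remaining outsiders have independent uniform times in $[\eta,1]$.

- **Alarm.** Under the spread schedule, all of $\mathcal N'$ arrives in uniformly random order, so the expected value is at least $W/c$. Under the block schedule it is at least
$$\frac{v(P)}{c+1}+\frac c{c+1}\cdot\frac{v((O\cap\mathcal N')\setminus P)}c\ge\frac W{c+1}.$$
By convexity of $1/x$, the mixture gives at least $W/(c+\kappa)$.
- **No alarm, and $|M|\le m_0$.** The set $P$ is still a predicted optimum within $\mathcal N'$. By Theorem 2, the block schedule alone contributes at least $\kappa W/(48\max\{\Lambda,c_{m_0}\})\ge W/c$.

If $|M|\le m_0$, the expected value is therefore at least $\mathbb EW/(c+\kappa)$. If $|M|>m_0$, there is no alarm with probability at most $e^{-\eta m_0}$. Discarding that event reduces $\mathbb EW$ by at most $e^{-\eta m_0}\mathrm{OPT}$. □

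*Proof of Theorem 1.* Use the algorithms of Lemma 1 and set
$$m_0=\lceil c^3\rceil,\qquad\eta=c^{-2},\qquad\kappa=\frac{48\max\{\Lambda,\,128\log(4m_0)\}}c.$$
These parameters are admissible once $c$ exceeds a constant depending on $\theta$. Lemma 6 then gives ratio
$$\frac{c+\kappa}{1-c^{-2}-e^{-c}}=c+O\!\left(\frac{\log c}c\right).$$
For smaller $c$, use Algorithm 1 with every $\mathcal A_s$ equal to $\mathcal A$. Its ratio $48\max\{\Lambda,c\}$ is bounded in terms of $\theta$. □

## 7 ADAPTIVE ORDERING

We now let the algorithm choose each interview after seeing the earlier values. It can run another adaptive algorithm on a subset by reporting zero whenever that algorithm asks for a candidate outside the subset. It can also simulate any arrival times.

**Theorem 3.** *Suppose that a downward-closed constraint has a $c$-competitive adaptive algorithm $\mathcal A$ without predictions. Then it has $\theta$-faithful adaptive algorithms with the following ratios:*

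1. *$c+2^{-\Omega(c)}$ as $c\to\infty$, for every fixed $\theta$;*
2. *$c+1+\Lambda$, whenever $\Lambda\le c$.*

Taking $\theta=0$ in part 2 gives perfect consistency with ratio $c+2$. On every matroid this is $e+2\approx4.72$, compared with $2(e+1)\approx7.44$ for the random-order algorithm of Beyhaghi, He and Musco (2026).

### 7.1 Proof of Part 1

Let $m_0$ be the largest integer with $48\max\{\Lambda,128\log(4m_0)\}\le c$. For large $c$ we have $m_0=2^{\Theta(c)}$. Put $\eta=m_0^{-1/2}$.

Interview and reject each outsider independently with probability $\eta$. If one of them is bad, run $\mathcal A$ on the remaining candidates. Otherwise run Algorithm 1 on them.

Define $W$ as in Lemma 6. The conditional expected value is at least $W/c$, unless $|M|>m_0$ and no bad outsider was sampled. As in that lemma, the ratio is at most $c/(1-\eta-e^{-\eta m_0})=c+2^{-\Omega(c)}$. □

### 7.2 Proof of Part 2

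Choose among three strategies with probabilities proportional to $c$, $1$ and $\Lambda$. The first two adapt the switching rule of Beyhaghi, He and Musco (2026).

- **Restart.** Interview and reject outsiders in random order, up to and including the first bad one. Then run $\mathcal A$ on all remaining candidates. If no outsider is bad, hire $P$.
- **Take.** Proceed in the same way, but hire the first bad outsider and stop. If no outsider is bad, hire $P$.
- **Repeated probe.** Start with $Y=P$. In each round, stop if $\hat v(Y)=0$, and otherwise interview a member of $Y$ drawn in proportion to its prediction. If it is good, hire all of $Y$ and stop. If it is bad, reject it and replace $Y$ by a feasible set of uninterviewed outsiders with maximum predicted value.

All three strategies are $\theta$-faithful. Let $S_1,S_2,S_3$ be their expected values. We must show that
$$cS_1+S_2+\Lambda S_3\ge\mathrm{OPT}.\tag{1}$$
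Put $\mu=|M|$, and keep the notation of Section 6.2.

**Value of the repeated probe.** No good outsider is discarded, so every round has $\hat v(Y)\ge\hat v(O_G)$. Define $\gamma_0=1$ and $\gamma_{r+1}=\gamma_r-\gamma_r^2/4$.

Consider a round after the first, with $r$ bad outsiders not yet interviewed. We claim that the good candidates eventually hired have expected predicted value at least $\gamma_r\hat v(O_G)$. This is clear for $r=0$. For the induction step, let $x$ be the good fraction of $\hat v(Y)$. With probability $x$ we hire good candidates of predicted value $x\hat v(Y)$, and otherwise one bad outsider is removed. The claim follows from
$$x^2+(1-x)\gamma_r\ge\gamma_r-\gamma_r^2/4.$$
The same calculation applies to the first round, after which $\mu$ bad outsiders remain. Converting predictions to values gives
$$\Lambda S_3\ge\big(f^2+(1-f)\gamma_\mu\big)v(O_G)\ge\gamma_{\mu+1}v(O_G).\tag{2}$$

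We also have $\gamma_r\ge1/r$ for $r\ge2$. Indeed, $\gamma_2=39/64$, the map $y\mapsto y-y^2/4$ increases on $[0,1]$, and $\frac1r-\frac1{4r^2}\ge\frac1{r+1}$.

**Case $\mu\ge1$.** A given bad outsider is the first bad one with probability $1/\mu$. A given good outsider precedes all bad ones with probability $1/(\mu+1)$. Hence
$$cS_1\ge v(O_P)+\frac{\mu-1}\mu v(O_B)+\frac\mu{\mu+1}v(O_G),\qquad S_2\ge\frac{v(O_B)}\mu.$$
By (2), $\Lambda S_3\ge v(O_G)/(\mu+1)$. These three bounds sum to (1).

**Case $\mu=0$.** Here $O_B$ is empty and $S_1=S_2=v(P)$. Lemma 3 and $\Lambda\le c$ give $cS_1+S_2\ge f\,v(O_G)+v(O_P)$. By (2), $\Lambda S_3\ge(1-f)v(O_G)$. Again (1) follows. □

### 7.3 Some Loss Is Unavoidable

For one hire among three candidates, rejecting the first and taking the next record is $2$-competitive. Appendix B shows that perfect consistency raises this ratio even under adaptive ordering.

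**Proposition 2.** *For one hire among three candidates, every perfectly consistent adaptive algorithm has ratio at least $5/2$.*

The least additive loss that suffices for all downward-closed constraints therefore lies between $1/2$ and $2$.

## References

H. Abdi, K. Banihashem, M. Hajiaghayi, Z. Huang, D. Mittal, and S. Singla. As easy as rank one: Optimal algorithms for matroid secretary and single-sample matroid prophet. arXiv:2611.08869, 2026.

M. Babaioff, N. Immorlica, D. Kempe, and R. Kleinberg. A knapsack secretary problem with applications. *APPROX-RANDOM*, 2007.

H. Beyhaghi, T. Z. He, and C. Musco. Constrained online selection with predictions: Matroid secretary, knapsack, and matching. arXiv:2611.29952, 2026.

Z. Chen and Z. G. Tang. Secretary with predictions: Optimal robustness under perfect consistency. arXiv:2612.14669, 2026.

E. B. Dynkin. The optimum choice of the instant for stopping a Markov process. *Soviet Mathematics Doklady*, 4:627–629, 1963.

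K. Fujii and Y. Yoshida. The secretary problem with predictions. *Mathematics of Operations Research*, 49(2):1241–1262, 2024.

P. Jaillet, J. A. Soto, and R. Zenklusen. Advances on matroid secretary problems: Free order model and laminar case. *IPCO*, 2013.

H. Karisani, M. Daneshvaramoli, H. Beyhaghi, M. Hajiesmaili, and C. Musco. The secretary problem with predictions and a chosen order. arXiv:2601.07482, 2026.

B. Mirzasoleiman, A. Karbasi, and A. Krause. Deletion-robust submodular maximization: Data summarization with "the right to be forgotten". *ICML*, 2017.

A. Rubinstein. Beyond matroids: Secretary problem and prophet inequality with general constraints. *STOC*, 2016.

A. Rubinstein and S. Singla. Secretary, prophet, and stochastic probing via big-decisions-first. arXiv:2604.00437, 2026.

K. Yiming. Secretary problem with predictions and ordering. *AISTATS*, 2026.

H. Zhang. Tight bounds for downward-closed prophet and secretary problems. arXiv:2611.16880, 2026.

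## A PROOF OF THE BOUND FOR SPARSE INSTANCES

We prove Lemma 1. Extending the hired set within a sample, exposing the sample backward, and summing over possible hired sets are ideas of Rubinstein (2016). Deciding on large values first follows Rubinstein and Singla (2026).

Put $\ell=\log(4s)\ge2$ and $J=\lceil\log(2s)\rceil\le\ell$. Let $V>0$ be the largest value. We use independent uniform arrival times, which a random-order algorithm can generate itself.

**The procedure.** Reject everyone until time $1/2$, and let $h$ be the largest value seen. If no positive value was seen, stop. Let $L$ be the set of later candidates. Round each value in $L$ down to a weight $w_i\in\{h/2,\dots,h/2^J\}$, and ignore candidates of value below $h/2^J$.

Divide $(1/2,1]$ into $2J$ equal windows. A retained candidate is *sampled* if it arrives in one of the first $J$ windows. A candidate of weight $h/2^j$ is *live* if it arrives in window $J+j$. Let $S$ be the set of sampled candidates.

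Number the retained candidates $1,\dots,u$ by decreasing weight, so that $u\le s$. Break ties by the offset of each arrival within its own window. Live candidates then arrive in increasing order of their numbers, after all of $S$.

For a feasible $Z\subseteq[i]$, define
$$\varphi_i(Z)=\max\{w(Y):Y\subseteq S\setminus[i],\ Z\cup Y\in\mathcal F\}.$$
Call $i$ *pivotal for* $Z\subseteq[i-1]$ if $Z\cup\{i\}$ is feasible and
$$w_i+\varphi_i(Z\cup\{i\})>\varphi_i(Z).$$
Hire a candidate exactly when it is live and pivotal for the set already hired. This test can be made online, because it uses only the candidate's position relative to the sampled candidates. Let $X$ be the final hired set.

**Analysis of the procedure.** Fix a candidate of value $V$ and suppose that it arrives by time $1/2$, so that $h=V$. Condition on $L$ and on all offsets. The numbering is now fixed, and we may assume $u\ge1$. Each retained candidate is sampled independently with probability $1/2$. Given $S$, each unsampled one is live independently with probability $1/J$.

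Among the candidates $i$ that are pivotal for $X\cap[i-1]$, let $A$ be the set of sampled ones and $B$ the set of unsampled ones. Membership of $i$ in $B$ depends only on $S$ and on which of $1,\dots,i-1$ are live. Hence
$$\mathbb E\,w(B)=J\,\mathbb E\,w(X).\tag{3}$$

The quantity $\varphi_i(X\cap[i])$ is at least $w(O\cap S)$ at $i=0$ and is zero at $i=u$. It drops by at most $w_i$ at a step $i\in A\cup X$, and is unchanged at every other step. Therefore
$$w(O\cap S)\le w(A)+w(X).\tag{4}$$

To bound $w(A)$, fix $k\le u$ and $Z\subseteq[k]$. Let $a(k,Z)$ and $b(k,Z)$ count the sampled and unsampled $i\le k$ that are pivotal for $Z\cap[i-1]$.

Expose membership in $S$ in the order $u,u-1,\dots,1$. Whether $i$ is pivotal for $Z\cap[i-1]$ is known before its own fair coin is exposed. It follows that $\mathbb E[(3/2)^{a(k,Z)}2^{-b(k,Z)}]=1$. The variable
$$\Xi=\sum_{k=1}^u\ \sum_{Z\subseteq[k]}s^{-|Z|}(3/2)^{a(k,Z)}2^{-b(k,Z)}$$
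thus satisfies $\mathbb E\,\Xi\le s(1+1/s)^s\le4s$. By Jensen's inequality, $\mathbb E\log\Xi\le\ell$.

The term with $Z=X\cap[k]$ is at most $\Xi$. Since $\log(3/2)\ge1/2$, for every $k$ we get
$$\tfrac12|A\cap[k]|\le|B\cap[k]|+|X\cap[k]|\log s+\log\Xi.$$
Multiply by $w_k-w_{k+1}\ge0$, where $w_{u+1}=0$, and sum over $k$:
$$\tfrac12w(A)\le w(B)+w(X)\log s+w_1\log\Xi.$$
Together with (3), (4) and $w_1\le V/2$, this gives
$$\mathbb E\,w(O\cap S)\le(2J+2\log s+1)\,\mathbb E\,w(X)+\ell V\le4\ell\,\mathbb E\,w(X)+\ell V.\tag{5}$$
Inequality (5) also holds when $u=0$.

**Conclusion.** The ignored values total at most $V$, and rounding loses at most a factor $2$. So the left side of (5) is at least $(v(O\cap L)-V)/4$. Averaged over $L$, this is at least $(\mathrm{OPT}-3V)/8$.

The fixed candidate arrives by time $1/2$ with probability $1/2$. Unconditionally, therefore,
$$\mathbb E\,v(X)\ge\frac{\mathrm{OPT}-3V}{64\ell}-\frac V8\ge\frac{\mathrm{OPT}}{64\ell}-\frac V6.$$
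Dynkin's rule obtains at least $V/e\ge V/6$. Choosing between it and the procedure with a fair coin gives at least $\mathrm{OPT}/(128\ell)$. □

## B PROOF OF THE LOWER BOUND FOR THREE CANDIDATES

Let $H$ and $U$ be large integers, and take predictions $(H^2,H,1)$. Draw $t$ uniformly from $\{3,\dots,U^2+2\}$ and, independently, $u$ uniformly from $\{1,\dots,U\}$. Consider five random instances.

| Instance | $v_1$ | $v_2$ | $v_3$ | Best |
|---|---|---|---|---|
| $I_1$ | $1$ | $H$ | $1$ | 2 |
| $I_2$ | $H^2$ | $H^t$ | $1$ | 2 |
| $I_3$ | $H^2$ | $H^t$ | $H^{t+1}$ | 3 |
| $I_4$ | $H^{t+u}$ | $H^{t+u+1}$ | $H^t$ | 2 |
| $I_5$ | $H^{t+u+1}$ | $H^{t+u}$ | $H^t$ | 1 |

Fix the coins of a perfectly consistent algorithm. Almost surely, the resulting deterministic algorithm hires candidate 1 on the exact instance. While all observed values match their predictions, it must therefore reject candidates 2 and 3 and hire candidate 1.

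Let $q_j$ be its probability of hiring the best candidate on $I_j$. We show that $\sum_jq_j\le2+O(1/U)$.

- **Candidate 1 is first.** Consistency gives $q_2=q_3=0$. Instances $I_4$ and $I_5$ require opposite decisions, and their laws of $v_1$ differ by $O(1/U)$ in total variation. Thus $q_4+q_5\le1+O(1/U)$, and $q_1\le1$.
- **Candidate 2 is first.** Consistency gives $q_1=0$. The same comparison, now for $v_2$, gives $q_2+q_3\le1$ and $q_4+q_5\le1+O(1/U)$.
- **Candidate 3 is first.** On $I_1$ and $I_2$ the algorithm rejects it and makes the same second choice. Choosing candidate 1 loses on $I_2$, and choosing candidate 2 loses on $I_1$. So $q_1+q_2\le1$.

  Let $a$ be the probability of hiring candidate 3 on $I_4$, which is the same on $I_5$. Then $q_3\le a+O(1/U)$. After a rejection, $t$ determines the second candidate. Given $t$, the laws of that candidate's value on $I_4$ and $I_5$ differ by $1/U$, and the two instances require opposite decisions. Hence $q_4+q_5\le1-a+O(1/U)$.

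The bound survives averaging over the coins. On each instance, every candidate other than the best has value at most $\mathrm{OPT}/H$. An $R$-competitive algorithm therefore succeeds on each with probability at least $1/R-1/H$. Letting $H,U\to\infty$ gives $5/R\le2$. □
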